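# Entropy, free energy, and energy-conserving recoding of finite-order Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixing Markov chains of finite order over finite alphabets, each equipped with one real energy of finite range. We ask when an invertible stationary measurable code turns one chain into another while changing the energy of every word by at most a constant. We prove that this happens exactly when the chains have the same entropy, the same free-energy function, and the same arithmetic type. The last condition is automatic if both energies are nonlattice. For equilibrium chains with nondegenerate energies, a code that also preserves word probabilities up to a bounded factor exists exactly when the information temperatures, the free energies at all temperatures, and the arithmetic types agree. We also show that if the energies of two chains can be coupled with error $o(\ln n)$, then they can be coupled with bounded error.

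## I. Introduction

Thermodynamics describes a body by a few quantities, such as entropy, temperature and free energy. Bodies of quite different microscopic structure may share all of them. For random sequences, equality of entropies has an exact meaning: two mixing Markov chains have the same entropy if and only if an invertible stationary code turns one into the other [1,2].

Mandelbrot proposed assigning a temperature to texts [3]. Usatenko, Melnyk, Pritula and Yampol'skii [4] defined an information temperature for binary Markov chains, both through an equivalent Ising chain and through the derivative of entropy with respect to energy; see also [5]. They put it forward as a macroscopic characteristic of a sequence. They left open its informational meaning and the meaning of equilibrium between sequences. Our aim is to find out what equal temperatures and free energies say about the sequences themselves.

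The two simplest models of [4] show the difficulty. Free spins with energy $-s_i$ and the chain with energy $-s_is_{i+1}$ have the same entropy and free energy at every temperature. Passing from spins to bonds conserves the energy but is not invertible. The code of [2] is invertible but gives no control of the energy. We shall see that no code has both properties for this pair. Such a code does exist for the analogous pair with a second coupling incommensurate with the first.

The closest earlier work is in ergodic theory. Tuncel [6] introduced the free-energy function of a Markov chain, called the beta function, as a coding invariant. The necessity of our conditions is essentially classical [6,7]. Parry and Tuncel [8] conjectured that this function classifies chains up to a common finite-to-one Markov extension, and Marcus and Tuncel [9] disproved the conjecture. The same function and finer arithmetic invariants are preserved by finitary isomorphisms with finite expected code lengths [10,11]. Weaker moment assumptions still preserve the information variance [12].

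We prove a converse for codes with bounded energy error. The proof builds a reservoir of bounded capacity through which the chains exchange energy. With its help, each chain can be generated from the other using independent noise. The noise is then taken from the chains themselves.

Section II gives the definitions. Section III states the results, treats low-order examples, and proves necessity. Sections IV and V construct the code, and Section VI discusses the results. Three technical arguments are placed in the Appendices.

## II. General definitions

### 1. Markov chains and their energy

A *chain* is a two-sided stationary mixing Markov sequence $X$ of finite order over a finite alphabet $\mathcal A$, with entropy $h>0$ per symbol. Its energy is a real function of finitely many neighboring symbols. Multispin interactions are allowed.

Passing to overlapping blocks, we assume that the order is one. Then the transition matrix $P$ is primitive, with stationary law $\pi$, and the energy is a function $\varepsilon(a,b)$ of a transition. For a word $w=(a_0,\dots,a_n)$ of length $n$, put
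$$
P(w)=\prod_{i<n}P(a_i,a_{i+1}),\qquad \varepsilon(w)=\sum_{i<n}\varepsilon(a_i,a_{i+1}).
$$
Only words with $P(w)>0$ are considered. The energy and information of a fragment of a realization $x$ are
$$
E_n(x)=\varepsilon(x_0,\dots,x_n),\qquad I_n(x)=-\ln[\pi(x_0)P(x_0,\dots,x_n)].
$$
Primes always refer to a second chain.

### 2. Free-energy function

Let $\lambda(s)$, $s\in\mathbb R$, be the Perron eigenvalue of
$$
P_s(a,b)=P(a,b)e^{s\varepsilon(a,b)}.
$$
For fixed $s$, the mean of $e^{sE_n}$ is comparable to $\lambda(s)^n$. We call $\ln\lambda$ the *free-energy function*. Its derivative at zero is the mean energy.

### 3. Arithmetic type

Let $\Delta$ be the set of differences $\varepsilon(w)-\varepsilon(\tilde w)$ for words with equal lengths and equal endpoints. Concatenation with connecting words shows that $\Delta$ is a group. It is finitely generated, and its closure $\Gamma$ is $\{0\}$, a lattice, or $\mathbb R$. We call the energy degenerate, lattice, or nonlattice accordingly. As is well known, in the last two cases $E_n$ obeys the central limit theorem with positive variance.

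Fix a state $o$. Modulo $\Delta$, the energy of a closed word at $o$ is an additive function of its length $n$. All large lengths occur, so this function is $nc$ for some $c$. For each $a$, choose a word $w_a$ from $o$ to $a$ and set $\psi(a)=\varepsilon(w_a)-c|w_a|$. Closing the words $w_ab$ and $w_b$ by a common return word gives
$$
\varepsilon(a,b)+\psi(a)-\psi(b)\in c+\Delta. \tag{1}
$$
The coset $\mathcal K=c+\Gamma$ is the *arithmetic type*. Replacing $\varepsilon$ by the left side of (1) changes $E_n$ by a bounded amount and leaves $\lambda$ unchanged.

### 4. Equilibrium chains and information temperature

Put
$$
p(q)=\lim_{n\to\infty}\frac1n\ln\sum_{|w|=n}e^{-q\varepsilon(w)},
$$
so that $-p(q)/q$ is the usual free energy at temperature $1/q$. A chain is *in equilibrium* at inverse temperature $\beta=1/\tau\in\mathbb R$ if, uniformly over words,
$$
I_n=\beta E_n+np(\beta)+O(1). \tag{2}
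$$
Every finite-range Ising chain has this property. It implies
$$
\ln\lambda(s)=p(\beta-s)-p(\beta),\qquad h=p(\beta)-\beta\frac{dp}{d\beta}. \tag{3}
$$
Along the equilibrium family, the derivative of entropy with respect to mean energy is $\beta$. Thus $\tau$ agrees with both approaches of [4] on this family.

### 5. Recoding and simulation

A *recoding* $\Phi:X\to X'$ is a measurable, almost everywhere invertible map that commutes with the shift and carries the law of $X$ to that of $X'$. It *conserves energy* if, for some constant $C$,
$$
\sup_n|E_n(x)-E'_n(\Phi x)|\le C\quad\text{almost surely}. \tag{4}
$$
By stationarity, the bound then holds for words in every position. Conservation of *information* means the same bound for $I_n$.

Let $(Y,V)$ be jointly stationary. We say that $V$ *can be simulated from* $Y$ if the pair has the law of $(Y,\Psi(Y,\xi))$. Here $\Psi$ is measurable and commutes with the shift, and $\xi$ is an i.i.d. uniform sequence independent of $Y$.

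We use two published results.

**(O)** Mixing Markov chains of equal entropy, including i.i.d. sequences, are isomorphic [1,2].

**(T)** Let $Y,V$ have finite alphabets, let $Y$ be ergodic, and suppose that $V$ can be simulated from $Y$. Then $(Y,V)$ is isomorphic to $Y\times B$ by a map that is the identity on $Y$. Here $B$ is an independent i.i.d. sequence of entropy $h(Y,V)-h(Y)$.

Statement (T) belongs to Thouvenot's relative isomorphism theory [13]. For finite-valued noise it is his factor theorem. Uniform noise is covered by approximation, since relatively Bernoulli processes are closed in the relative $\bar d$ metric.

## III. Thermodynamic equivalence of Markov chains

### A. Complete set of invariants

**Theorem 1.** *Two chains with real finite-range energies admit an energy-conserving recoding if and only if*
$$
h=h',\qquad \lambda\equiv\lambda',\qquad \mathcal K=\mathcal K'.
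$$

If we ask only for a coupling, the entropy and the arithmetic type play no role.

**Theorem 2.** *For two such chains the following are equivalent:*

1. *$\lambda\equiv\lambda'$;*
2. *there is a stationary coupling in which $\sup_n|E_n-E'_n|$ is bounded by a constant;*
3. *there is a coupling in which $E_n-E'_n=o(\ln n)$ almost surely.*

For independent summands, the third condition forces equal distributions, by Bártfai's theorem [14]. For Markov chains the distributions may differ, and the bounded coupling has to be constructed.

### B. Meaning of the temperature

**Corollary 1.** *Two equilibrium chains with nondegenerate energies admit a recoding that conserves both energy and information if and only if*
$$
\beta=\beta',\qquad p\equiv p',\qquad \mathcal K=\mathcal K'.
$$

*Proof.* Under these conditions, (3) and Theorem 1 give an energy-conserving recoding. It conserves information by (2).

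Conversely, conservation of both quantities gives
$$
(\beta-\beta')E_n=n[p'(\beta')-p(\beta)]+O(1).
$$
The variance of $E_n$ is unbounded, so $\beta=\beta'$ and $p(\beta)=p'(\beta)$. Theorem 1 and (3) give the remaining equalities. ∎

The same argument gives a form of the zeroth law. Regard two independent nondegenerate equilibrium chains as one chain, with the sum of their energies. This pair can be recoded into an equilibrium chain, conserving energy and information, exactly when $\beta_1=\beta_2$. Indeed, if the target has inverse temperature $\beta$, then $(\beta_1-\beta)E_n^{(1)}+(\beta_2-\beta)E_n^{(2)}$ has bounded variance, so both coefficients vanish. If $\beta_1=\beta_2$, the identity map suffices.

A chain with no prescribed energy is in equilibrium at $\tau=1$ for $\varepsilon=-\ln P$. In this case $h$ is the mean energy and is determined by $\lambda$. Theorem 1 then takes an intrinsic form.

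**Corollary 2.** *Two chains admit a recoding that preserves the probability of every word up to a uniformly bounded factor if and only if their energies $-\ln P$ and $-\ln P'$ have the same function $p$ and the same arithmetic type.*

Here $p(1)=0$ and $d(p/\beta)/d\beta=-h/\beta^2$. Since $p$ is analytic, it carries the same information as the dependence of entropy on temperature along the equilibrium family.

### C. Low-order chains

**Order $N=1$.** Free spins with energy $-s_i$ and the chain with energy $-s_is_{i+1}$ both have $p(q)=\ln(2\cosh q)$. Their groups $\Delta$ are $2\mathbb Z$ and $4\mathbb Z$, because the endpoints of a word fix the parity of its number of sign changes. They admit no energy-conserving recoding. Thus the arithmetic condition cannot be dropped.

**Order $N=2$.** The two-step chains of [4] are Ising chains with energy $-\varepsilon_1s_is_{i+1}-\varepsilon_2s_is_{i+2}$. The bonds $\sigma_i=s_is_{i+1}$ form a one-step chain with energy $-\varepsilon_1\sigma_i-\varepsilon_2\sigma_i\sigma_{i+1}$ and the same function $p$. The two groups are
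$$
4\varepsilon_1\mathbb Z+4\varepsilon_2\mathbb Z,\qquad 2\varepsilon_1\mathbb Z+4\varepsilon_2\mathbb Z.
$$
If $\varepsilon_1/\varepsilon_2$ is irrational, both are dense, and Corollary 1 supplies a recoding at every temperature. The groups themselves differ. For $\beta\ne0$, Krieger's theorem [10] therefore excludes a finitary isomorphism with finite expected code lengths in both directions.

**Independent symbols.** Give the energies $0,1,2$ the multiplicities $2,4,2$ at $\beta=0$, and the multiplicities $1,4,4$ at $\beta=\ln2$. Both sequences have entropy $3\ln2$ and energy distribution $(1/4,1/2,1/4)$. They admit an energy-conserving recoding although their temperatures differ. Conservation of information is therefore needed in Corollary 1.

### D. Necessity

Entropy is an isomorphism invariant, and the arithmetic type is treated in Appendix C. It remains to show that an error $o(\ln n)$ forces $\lambda\equiv\lambda'$. We use the logarithmic windows of Erdős and Rényi [15].

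Take $k=\lfloor\delta\ln n\rfloor$. The number of occurrences of a given word of length $k$ in $n$ positions has variance $O(nk)$ and mean at least $nc_0^{k+1}$, with $c_0>0$. For small $\delta$, Chebyshev's inequality and a union bound show that all these counts lie within a factor of two of their means, with probability tending to one. On this event,
$$
\frac1n\sum_{t<n}e^{s(E_{t+k}-E_t)}\asymp\lambda(s)^k.
$$
The same holds for $X'$. The ratio of the two left sides is $e^{o(k)}$, so $\lambda(s)=\lambda'(s)$.

## IV. Energy exchange between two chains

Throughout this section, $\lambda\equiv\lambda'$.

### A. A reservoir of bounded capacity

**Lemma 1.** *There is a constant $\rho$ such that, for every sufficiently large $L$, there are bounded Borel functions $R(a',a;u)\ge0$ satisfying*
$$
\sum_aR\big(a',a;t-\varepsilon(a,b)\big)P(a,b)
=\sum_{b'}P'(a',b')R\big(b',b;t-\varepsilon'(a',b')\big) \tag{5}
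$$
*for all $a',b$ and $t\in\mathbb R$. Each function is positive exactly on an interval whose endpoints are within $\rho$ of $-L$ and $L$.*

The proof is in Appendix A.

Normalize $R$ so that
$$
\nu(a',a,du)=\pi'(a')R(a',a;u)\,du
$$
is a probability law. We call $(a',a,u)$ the *state* and $u$ the *stored energy*. The matrix $\bar R=\int R\,du$ satisfies $\bar RP=P'\bar R$. Hence its row sums are constant, and the marginals of $a'$ and $a$ are $\pi'$ and $\pi$.

Iterating (5) gives, for words of any fixed length,
$$
Z(a',b;t):=\sum_{a,\;w:a\to b}R(a',a;t-\varepsilon(w))P(w)
=\sum_{b',\;w':a'\to b'}P'(w')R(b',b;t-\varepsilon'(w')). \tag{6}
$$

A *move* starts from $(a',a,u)$ and reads a word $w:a\to b$, drawn with probability $P(w)$. Put $t=u+\varepsilon(w)$. The move writes a word $w':a'\to b'$ of the same length with probability
$$
\frac{P'(w')R(b',b;v)}{Z(a',b;t)},\qquad v=t-\varepsilon'(w'),
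$$
and ends in the state $(b',b,v)$. By (6), this rule is well defined on the set where $R>0$. If the initial law is $\nu$, the joint density of the move is
$$
\frac{\pi'(a')R(a',a;u)\,P(w)P'(w')\,R(b',b;v)}{Z(a',b;t)}. \tag{7}
$$

Summing (7) over $a,w$ with $w',b,v$ fixed gives $\pi'(a')P'(w')R(b',b;v)$. Thus the new state has law $\nu$. Given that state, $w'$ is drawn from the time reversal of $X'$.

Formula (7) also shows that a reversed move is a move of the same kind. It reads the reversed chain $X'$ and writes the reversed chain $X$, using the density
$$
R^*(a,a';u)=\frac{\pi'(a')R(a',a;u)}{\pi(a)}.
$$

**Proof of Theorem 2.** Run moves of length one in the stationary regime. The forward description shows that the sequence read has the law of $X$. The backward description shows that the sequence written has the law of $X'$. Since $E_n-E'_n=u_n-u_0$ is bounded, the first condition implies the second. The second implies the third, and Section III D completes the proof. ∎

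### B. Loss of memory

Now assume also that $\mathcal K=\mathcal K'$ and $\Gamma\ne\{0\}$. Normalize both energies by (1) before applying Lemma 1. Then $\varepsilon-\varepsilon'$ takes values in $\Gamma$, and the construction above works with $u\in\Gamma$. From here on, $du$ is Haar measure on $\Gamma$.

Let $g_j$ be the uniform law on $\Gamma\cap[-2^{-j},2^{-j}]$, and set
$$
R_0=R,\qquad R_k=R*g_1*\dots*g_k.
$$
Each $R_k$ satisfies (5). On $\Gamma$ it is positive on an interval containing $[-L+\rho,L-\rho]$ and contained in $[-L-\rho-1,L+\rho+1]$.

Fix an input $x=(x_0,x_1,\dots)$. Let $Q_n^x$ be the transition kernel of $z=(a',u)$ over $n$ moves of length $\ell$ with density $R_k$. We write $\|\cdot\|$ for total variation distance.

**Lemma 2.** *Take $\ell$ sufficiently large, and then $L$ sufficiently large. For every $k$ and almost every $x$,*
$$
\|\alpha Q_n^x-\tilde\alpha Q_n^x\|\to0
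$$
*for all initial laws $\alpha,\tilde\alpha$ that have densities with respect to $du$ and are carried by $\{R_k(a',x_0;u)>0\}$.*

The proof is in Appendix B. We choose $\ell$ and $L$ so that the lemma holds in both time directions.

### C. Simulation in both directions

When $\Gamma=\mathbb R$, a prescribed value of the stored energy is not an absolutely continuous initial condition. To use Lemma 2, we divide the reservoir into infinitely many compartments of bounded total capacity.

**Lemma 3.** *Under the assumptions of Section IV B, there is a stationary coupling with bounded energy error in which each chain can be simulated from the other.*

*Proof.* **Compartments.** Enlarge the state to $(a',a,\theta_0,\theta_1,\dots)$. In its stationary law, $(a',a,\theta_0)$ has law $\nu$, and the $\theta_j$, $j\ge1$, are independent with laws $g_j$. Put $u^{(k)}=\theta_0+\dots+\theta_k$. Then $(a',a,u^{(k)})$ has density $\pi'R_k$, and the total stored energy $\sum_j\theta_j$ is bounded.

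We use two operations.

- The redistribution $D_k$ resamples $\theta_0,\dots,\theta_k$ from their conditional law given $(a',a,u^{(k)})$. It takes no time.
- The operation $M_k$ applies a move with density $R_k$ to $(a',a,u^{(k)})$. It then draws $\theta_0,\dots,\theta_k$ from their conditional law given the new triple.

Both preserve the stationary law and leave the higher compartments unchanged. Under time reversal, $D_k$ is unchanged and $M_k$ becomes the corresponding operation for the reversed chains.

**Blocks.** A block of type $0$ is one operation $M_0$ of length one. A block of type $k\ge1$ consists of $n_k$ operations $M_k$ of length $\ell$, then $D_{k+1}$, then $n_k$ further operations $M_k$ of length $\ell$.

Condition on the state just before $D_{k+1}$, and let $t=u^{(k+1)}$. After redistribution, $u^{(k)}$ has a density proportional to $R_k(a',a;u)g_{k+1}(t-u)$. Lemma 2 compares the subsequent evolution with the one started from the stationary law conditioned on $a$.

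By dominated convergence, we can choose $n_k$ with the following property. Given the initial state and the word read, the law of
$$
\eta_k=(a',\theta_0,\dots,\theta_k)
$$
at the end of the block is, on average, within $1/k$ of a law that depends only on the word read. The block is symmetric in time, so we can require this in both directions.

**Arrangement of the blocks.** Each site independently proposes a block of type $k\ge1$ starting there with probability $q_k>0$, where $\sum_kq_kn_k\ell<1/4$. Accept the proposals that overlap no other proposal. Fill the remaining sites with blocks of type $0$. This partition is a stationary function of i.i.d. noise. Each type has positive probability and so occurs infinitely often in both directions.

Given the partition, run the blocks with the stationary law at every boundary. As in Section IV A, the two sequences have the laws of $X$ and $X'$, and each is independent of the partition. Redistribution conserves the total stored energy, and each move has length at most $\ell$. Hence $|E_n-E'_n|$ is bounded by a constant.

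**Simulation.** Realize each block as a measurable function of its initial state, the word read, and a fresh uniform variable. A block of type $k$ needs no compartment beyond $\theta_{k+1}$.

For $k\ge1$, choose this realization as follows. First draw a trial value of $\eta_k$ from the law that depends only on the word. Then draw the true value by maximal coupling, and the other outputs from their conditional law. The trial value does not depend on the initial state, and it is correct with probability at least $1-1/k$.

Fix $k$ and find the last block of type at least $k$ completed before time $0$. Start from its trial value and run forward. Blocks of type less than $k$ use only $\eta_k$, the input and the noise. This procedure therefore recovers $X'_0$ with error probability at most
$$
\frac1k+\Pr\{\text{time }0\text{ belongs to a block of type}\ge k\},
$$
which tends to zero. Thus $X'_0$ is a measurable function of $X$ and the independent noise. By stationarity, $X'$ can be simulated from $X$.

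The backward description of the same coupling shows that $X$ can be simulated from $X'$. ∎

## V. From energy exchange to an invertible code

### A. Coarse-grained energy

Recording the energy up to a constant takes very little entropy.

**Lemma 4.** *For every chain $X$ and every $\delta>0$, there is a finite-alphabet stationary function $Y$ of $X$ such that:*

1. *$h(Y)<\delta$;*
2. *$|E_n-\sum_{t<n}e(Y_t)|$ is uniformly bounded for some function $e$;*
3. *$X$ can be simulated from $Y$.*

*Proof.* There are at least $e^{hk}$ admissible strings of $k$ symbols, so one of them has probability at most $e^{-hk}$. Call it the marker. Cut the sequence at each start of the marker, and also at distances $k^2,2k^2,\dots$ after the most recent start.

At a cut, let $Y_t$ record the $k$ symbols starting at $t$ and the energy up to the next cut. Let $e(Y_t)$ be that energy. Elsewhere, let $Y_t$ be blank and $e(Y_t)=0$. The gaps between cuts are at most $k^2$, which proves the second assertion.

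The density of cuts is at most $e^{-hk}+k^{-2}$. There are at most $|\mathcal A|^k(k^2+1)^{|\mathcal A|^2}$ nonblank values. Hence the entropy of $Y_0$ tends to zero as $k\to\infty$, which proves the first assertion.

Between two consecutive cuts, specifying $Y$ fixes the end strings and the energy, and forbids an intermediate marker. These constraints concern the pieces separately. By the Markov property, the pieces are conditionally independent given $Y$, each distributed as a bridge conditioned on its constraints. Sampling them with independent noise proves the third assertion. ∎

### B. Proof of Theorem 1

Only sufficiency remains. If $\Gamma=\{0\}$, both energies equal $nc+O(1)$ with the same $c$, and (O) applies.

Otherwise, take the coupling of Lemma 3. Apply Lemma 4 to both chains with $\delta=h/2$, and let $W=(Y,Y')$ be the resulting pair. Then $h(W)<h$. The energies recorded by the two components of $W$ differ by a uniformly bounded amount.

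We can simulate $X$ from $Y$, then $X'$ from $X$, and then compute $Y'$. By (T),
$$
W\cong Y\times B_1,\qquad X\cong Y\times B_2,
$$
where both isomorphisms preserve $Y$. The entropies of $B_1$ and $B_2$ are $h(W)-h(Y)$ and $h-h(Y)$.

Let $B$ be an i.i.d. sequence of entropy $h-h(W)$. By (O), $B_2\cong B_1\times B$. Hence $X\cong W\times B$ by a map that preserves $Y$. In the same way, $X'\cong W\times B$ by a map that preserves $Y'$.

Composing these maps gives a recoding $\Phi$ for which $(Y(x),Y'(\Phi x))$ has the law of $W$. The recorded energies therefore differ by a bounded amount. The second assertion of Lemma 4 now gives (4). ∎

## VI. Conclusion and discussion

**What is done.** For mixing finite-order chains with one real finite-range energy, we have obtained three results.

i. Entropy, the free-energy function and the arithmetic type form a complete set of invariants for energy-conserving recodings.

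ii. For nondegenerate equilibrium chains, the information temperature is preserved by recodings that conserve energy and information. Together with the free energy and the arithmetic type, it decides whether such a recoding exists.

iii. A coupling with energy error $o(\ln n)$ can always be replaced by a stationary coupling with bounded error.

**Discussion.** Many microscopic features can be changed by these recodings. The order of the chain is one, as the two-step example shows. The direction of time is another: a chain and its reversal have the same $h$, $\lambda$ and $\mathcal K$.

The code is only shown to be measurable. We do not claim that it reads a finite window, and it may depend on the temperature. The proof also uses finite order and a scalar energy in an essential way. It does not treat infinite power-law memory or the simultaneous conservation of several independent quantities.

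## Appendix A: Construction of the reservoir

An *exponential sum* is a finite real combination of functions $e^{\gamma s}$ with real $\gamma$. We first find a matrix $G$ of exponential sums such that
$$
G(s)P_s=P'_sG(s),\qquad G(s)>0\ \text{entrywise for all real }s. \tag{A1}
$$
Parry and Tuncel [8] introduced this equation and obtained positivity at any one prescribed value of $s$. We need it on the whole line.

**1. Solutions of the equation.** Choose a basis $\gamma_i$ of the group generated by the values of both energies. The Laurent polynomials in the functions $e^{\gamma_is}$ form a unique factorization domain. Over this ring, write the characteristic polynomials of $P_s$ and $P'_s$ as $\chi_0\chi_1$ and $\chi_0\chi_2$, with monic factors and with $\chi_1,\chi_2$ coprime. Put
$$
m(y)=\chi_0\chi_1\chi_2=\sum_jm_j(s)y^j.
$$

The resultant of $\chi_1$ and $\chi_2$ is a nonzero exponential sum. Away from its finitely many real zeros, $\lambda(s)$ must be a root of $\chi_0$. By continuity this holds for all $s$. Perron eigenvalues are simple, so $\lambda(s)$ is always a simple root of $m$.

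For a rectangular matrix $U$, define
$$
\mathcal B_s(U)=\sum_{i,j\ge0}m_{i+j+1}(s)\,(P'_s)^iUP_s^j.
$$
Telescoping and the Cayley–Hamilton theorem give
$$
P'_s\mathcal B_s(U)-\mathcal B_s(U)P_s=m(P'_s)U-Um(P_s)=0.
$$

Let $r$ be the right Perron vector of $P'_s$ and $l$ the left Perron vector of $P_s$, each with sum one. For $U_*=rl/\partial_ym(\lambda)$ we have $\mathcal B_s(U_*)=rl$.

By primitivity, the entries of $rl$ are at least $c_1e^{-C|s|}$. The norm of $\mathcal B_s$ is at most $Ce^{C|s|}$. Thus there are an integer $J$ and a number $\delta>0$ such that
$$
|U(s)-U_*(s)|\le\delta\cosh^{-J}s \tag{A2}
$$
implies $\mathcal B_s(U)>0$.

**2. Approximation.** We use the Puiseux theorem for real exponents [16]. A semialgebraic function of finitely many real exponentials has, for large $s$, the form
$$
e^{\kappa_0s}\Psi(e^{-\kappa_1s},\dots,e^{-\kappa_ds}),
$$
where $\kappa_1,\dots,\kappa_d>0$ and $\Psi$ is a convergent power series.

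This applies to the entries of $U_*$ at both ends of the line. Truncating the series gives matrices $U_\pm$ of exponential sums with $U_*-U_\pm=o(e^{-J|s|})$ as $s\to\pm\infty$. For large $M$, the matrix
$$
U_1=\frac{e^{Ms}U_++U_-}{1+e^{Ms}}
$$
has this accuracy at both ends.

The continuous function $(U_*-U_1)\cosh^Js$ vanishes at infinity. By the Weierstrass theorem it is a uniform limit of polynomials in $\tanh s$. Hence (A2) holds for some $U=\tilde U/d$, where $\tilde U$ is a matrix of exponential sums and $d$ is a positive exponential sum. Then $G=\mathcal B_s(\tilde U)$ satisfies (A1).

**3. A nonnegative density.** This step is a real-exponent form of the Poincaré–Pólya multiplier argument; compare [17]. Write $G(s)=\sum_\gamma G_\gamma e^{\gamma s}$, let $\rho=\max|\gamma|$, and consider one entry $\sum_jc_je^{\gamma_js}$.

Its two extreme coefficients are positive. Consequently, for some $\kappa>0$,
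$$
\sum_jc_je^{\gamma_js}\ge\kappa\sum_j|c_j|e^{\gamma_js}\quad\text{for all }s. \tag{A3}
$$
Choose $s_0>0$, common to all entries, so that for $|s|\ge s_0$ the leading term is at least twice the sum of the absolute values of the others. Set
$$
\varphi(u)=e^{-s_0u^2/L}\mathbf 1_{\{|u|\le L\}},\qquad R(u)=\sum_\gamma G_\gamma\varphi(u-\gamma).
$$
Applying the linear map $e^{\gamma s}\mapsto\varphi(t-\gamma)$ to the equation in (A1) gives (5).

When $|u-\gamma|\le L$, we have
$$
\varphi(u-\gamma)=e^{-s_0u^2/L}e^{\gamma s}\big(1+O(1/L)\big),\qquad s=2s_0u/L.
$$
For $|u|\le L-\rho$, no term is cut off, and (A3) gives positivity for large $L$.

For $u>L-\rho\ge L/2$, we have $s\ge s_0$. The term with the largest exponent dominates, and it is the last to be cut off. The left end is symmetric. The entry of $R$ is therefore positive on $[-L+\min\gamma_j,\,L+\max\gamma_j]$ and zero elsewhere. This proves Lemma 1. ∎

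## Appendix B: Loss of memory of the reservoir

Total variation contracts under a kernel, so the limit
$$
d_x(z,\tilde z)=\lim_n\|Q_n^x(z,\cdot)-Q_n^x(\tilde z,\cdot)\|
$$
exists. It satisfies the triangle inequality. Call a state *allowed* if $R_k$ is positive there.

**1. States with a common predecessor merge.** We adapt the entropy argument for random walks [18]. Start in the stationary law, and let $H_n$ be the mean Shannon entropy of $Q_n^x(z_0,\cdot)$.

Given $z_0$ and $x$, the state $z_n$ is determined by the last symbol and the transition counts of the word written. There are polynomially many possibilities, so $H_n=O(\ln n)$. By stationarity and the Markov property, the conditional mutual information is
$$
I(z_1;z_n\mid z_0,x)=H_n-H_{n-1}.
$$
Its lower limit is therefore zero.

Let $x^+$ be the input remaining after the first move. By Pinsker's inequality, the mean of $\|Q_{n-1}^{x^+}(z_1,\cdot)-Q_n^x(z_0,\cdot)\|$ tends to zero along a subsequence. Hence, almost surely, $d_{x^+}=0$ for any two possible outcomes of the first move.

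Given its first symbol, $x^+$ is independent of the first move. Thus, for almost every future input, this conclusion holds for almost every predecessor and every preceding input word.

**2. There are enough common predecessors.** Fix generators of $\Delta'$. By primitivity, there is a length $j$ such that any two states of either chain are joined by a word of length $j$. We may also require that each generator is the energy difference of two $X'$-words of length $j$ with any prescribed common endpoints.

The chains have equal mean energies and positive variances. By the central limit theorem, for large $\ell$ there are pairs of prefixes of length $\ell-j$, one in each chain, whose energy difference exceeds any given constant. There are also pairs whose difference is below its negative. Choose them so that, after appending any words of length $j$, the difference is respectively at least $2\rho+1$ or at most $-2\rho-1$.

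Consider an allowed state with stored energy $v$. Use the first pair of prefixes if $v\ge0$ and the second otherwise. Complete them to words $w,w'$ ending at the symbols of this state. The predecessor has stored energy $v-\varepsilon(w)+\varepsilon'(w')$. For large $L$ this lies in $[-L+\rho,L-\rho]$, so the predecessor is allowed.

Now change the last $j$ transitions of $w'$. Whenever the resulting state is allowed, it shares this predecessor. In this way we can change $v$ by a generator of $\Delta'$, with either sign. We can also replace the $X'$-symbol by any other, changing $v$ by a bounded element of $\Delta'$.

Any two points of a sufficiently long interval that lie in one $\Delta'$-coset are joined by generator steps inside the interval. Indeed, if steps of both signs remain, one of them keeps us inside. If only one sign remains, we move monotonically to the target. Changes of symbol can be made near the center of the interval.

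Discard the countably many translates of the exceptional null sets. For almost every $x$, we obtain
$$
d_x\big((a',u),(\tilde a',\tilde u)\big)=0\quad\text{if }u-\tilde u\in\Delta', \tag{B1}
$$
for all allowed states outside a set of Haar measure zero.

**3. Initial densities.** If $\Gamma$ is a lattice, then $\Delta'=\Gamma$, and (B1) proves the lemma.

If $\Gamma=\mathbb R$, take positive $\gamma\in\Delta'$ tending to zero. Any absolutely continuous law, reduced modulo $\gamma$, approaches the uniform law in total variation. This follows by approximating its density in $L^1$ by step functions. We can therefore couple $\alpha$ and $\tilde\alpha$ so that $u-\tilde u\in\gamma\mathbb Z$ with probability tending to one. Equation (B1) and dominated convergence prove Lemma 2. ∎

## Appendix C: Invariance of the arithmetic type

Normalize the energies by (1), assume (4), and denote the shift by $S$. The bounded function $u=\limsup_n(E_n-E'_n\circ\Phi)$ satisfies
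$$
E_n-E'_n\circ\Phi=u-u\circ S^n.
$$
Suppose that $e^{i\omega y}=e^{i\vartheta}$ for all $y\in\mathcal K'$. Then
$$
e^{-i\omega u}\,e^{i(\omega E_n-n\vartheta)}\,e^{i\omega u\circ S^n}=1. \tag{C1}
$$

Consider the matrix $P(a,b)e^{i(\omega\varepsilon(a,b)-\vartheta)}$, whose powers are bounded. If $1$ were not an eigenvalue, their Cesàro means would tend to zero. The same would hold for the expectations of
$$
f_1\,e^{i(\omega E_n-n\vartheta)}\,f_2\circ S^n,
$$
first for functions $f_1,f_2$ of finitely many symbols, and then for all $f_1,f_2\in L^2$. This contradicts (C1).

There is therefore a nonzero fixed vector $\phi$. The maximum principle shows that $|\phi|$ is constant and that
$$
e^{i(\omega\varepsilon(a,b)-\vartheta)}\phi(b)=\phi(a)
$$
on every transition. Multiplying along words gives $e^{i\omega\gamma}=1$ for $\gamma\in\Delta$. Closed words of consecutive lengths give $e^{i\omega c}=e^{i\vartheta}$. Thus $e^{i\omega y}=e^{i\vartheta}$ on $\mathcal K$ as well.

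Every closed coset in $\mathbb R$ is an intersection of such level sets, so $\mathcal K\subset\mathcal K'$. Applying the argument to $\Phi^{-1}$ gives equality. ∎

## References

[1] D. S. Ornstein, Adv. Math. **4**, 337 (1970).

[2] N. A. Friedman and D. S. Ornstein, Adv. Math. **5**, 365 (1970).

[3] B. Mandelbrot, in *Communication Theory*, edited by W. Jackson (Academic Press, 1953), p. 486.

[4] O. V. Usatenko, S. S. Melnyk, G. M. Pritula, and V. A. Yampol'skii, Phys. Rev. E **106**, 034127 (2022); arXiv:2205.15303.

[5] O. V. Usatenko and G. M. Pritula, arXiv:2307.12841.

[6] S. Tuncel, Israel J. Math. **39**, 101 (1981).

[7] W. Parry and S. Tuncel, *Classification Problems in Ergodic Theory* (Cambridge University Press, 1982).

[8] W. Parry and S. Tuncel, Ergodic Theory Dynam. Systems **1**, 303 (1981).

[9] B. Marcus and S. Tuncel, Ergodic Theory Dynam. Systems **11**, 129 (1991); see also J. Amer. Math. Soc. **6**, 131 (1993).

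[10] W. Krieger, Z. Wahrsch. Verw. Gebiete **65**, 323 (1983).

[11] W. Parry and K. Schmidt, Invent. Math. **76**, 15 (1984); K. Schmidt, *ibid.* **76**, 33 (1984).

[12] N. Harvey and Y. Peres, arXiv:math/0309120.

[13] J.-P. Thouvenot, Israel J. Math. **21**, 177 (1975).

[14] P. Bártfai, Studia Sci. Math. Hungar. **1**, 161 (1966).

[15] P. Erdős and A. Rényi, J. Analyse Math. **23**, 103 (1970).

[16] C. Miller, Ann. Pure Appl. Logic **68**, 79 (1994).

[17] H. G. Diamond and M. Essén, J. Math. Anal. Appl. **63**, 463 (1978).

[18] V. A. Kaimanovich and A. M. Vershik, Ann. Probab. **11**, 457 (1983).
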